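# Unavoidable sign errors of the penalized Huber loss and the Lasso on random signals of linear sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the outliers of a penalized Huber minimizer, or the non-zero entries of a Lasso solution, can identify a $k$-sparse vector in $\mathbb R^n$ from $m$ linear measurements. Suppose that $m/n$ stays away from 0 and 1, that $k\le m$ is at least a fixed fraction of $n$, and that the support and signs are uniformly random. We prove that for large $n$ and *every* matrix, with probability exponentially close to one, every minimizer at every value of the tuning constant makes at least $cn$ sign errors. The constant $c>0$ depends only on the bounds on these ratios and is not explicit. The magnitudes are arbitrary, and the noise may be zero or any vector independent of the signal. In the same range of $m/n$ and without noise, it follows that $o(k)$ errors are attainable by some matrix if and only if $k=o(n)$. The proof shows that a matrix obeying an approximate maximum principle on random supports has nearly full rank.

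**Keywords** Sparse solution · Huber loss function · Lasso · False discoveries · Compressed sensing · Dual certificate · Maximum principle

## 1 Introduction and Background

This paper asks whether a well-designed matrix can make the sign vector of a penalized Huber minimizer nearly equal to that of the underlying sparse vector. Let $A\in\mathbb R^{m\times n}$ with $m<n$, and let $b=Ax^0+w$, where $x^0$ has $k$ non-zero entries. For $w=0$, Basis Pursuit (Chen et al. 1998) seeks $x^0$ by solving

$$\min_x\{\|x\|_1: Ax=b\}.\tag{1}$$

Kızılkale and Pınar (2021) approximate (1) by the penalized Huber problem

$$\min_x\Big\{\frac1{2\gamma}\|b-Ax\|_2^2+\sum_{i=1}^n\rho(x_i)\Big\},\qquad 
\rho(t)=\begin{cases}t^2/(2\gamma),&|t|\le\gamma,\\ |t|-\gamma/2,&|t|>\gamma.\end{cases}\tag{2}$$

The *outliers* of $x$ are the indices with $|x_i|>\gamma$. The vector $s^\gamma(x)\in\{0,\pm1\}^n$ records their signs and vanishes elsewhere. For small $\gamma$, one linear system determined by this vector extrapolates an extreme point minimizer of (2) to a solution of (1). Proposition 7 of that paper gives a sufficient condition for the sign vector to equal $\operatorname{sgn}x^0$, and its Example 1 shows that spurious outliers can occur. We study how many errors are unavoidable.

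The same question arises for the Lasso (Tibshirani 1996),

$$\min_z\Big\{\frac1{2\gamma}\|b-Az\|_2^2+\|z\|_1\Big\}.\tag{3}$$

We treat both problems through the inclusion

$$B(b-Az)\in\gamma\,\partial\|z\|_1,\qquad B\in\mathbb R^{n\times m}.\tag{4}$$

Problem (3) corresponds to $B=A^T$. If $x$ solves (2), put $u_i=\rho'(x_i)$ and $z=x-\gamma u$. Then $u\in\partial\|z\|_1$ and $\operatorname{sgn}z=s^\gamma(x)$, and the equation $A^T(b-Ax)=\gamma u$ becomes (4) with $B=(I+A^TA)^{-1}A^T$. This reduction is known; see Chernozhukov et al. (2017). Other choices of $B$ give the Lasso with arbitrary fixed positive weights or a fixed preconditioner. We count errors by

$$\operatorname{err}(z)=\#\{i:\operatorname{sgn}z_i\ne\operatorname{sgn}x^0_i\}.$$

**Theorem 1** *For every $\kappa\in(0,1/2]$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $\kappa m\le k\le m\le(1-\kappa)n$, and fix arbitrary $A$, $B$ and $w$. Let $\sigma$ be uniformly distributed on the vectors in $\{0,\pm1\}^n$ with $k$ non-zero entries. Then, with probability at least $1-e^{-cm}$,*

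$$\operatorname{err}(z)>\frac{c\,m}{\log(en/m)}$$

*for every $x^0$ with $\operatorname{sgn}x^0=\sigma$, every $\gamma>0$ and every solution $z$ of (4).*

When $n/m$ is bounded, the bound is linear in $n$. Either a fixed fraction of the true signs is missed, or a fixed fraction of the selected indices is false. This holds even without noise and with $\gamma$ chosen by an oracle. Random noise independent of $\sigma$ is covered by conditioning.

The closest earlier work is Su et al. (2017). Building on Bayati and Montanari (2012), they found an explicit trade-off between false and missed discoveries at linear sparsity, for matrices with independent Gaussian entries. Celentano et al. (2023) describe the Lasso for correlated Gaussian designs. To our knowledge, earlier linear lower bounds on the number of sign errors all rest on a random matrix model. They leave open whether a designed matrix, or a preconditioner as in Jia and Rohe (2015), avoids the phenomenon. Theorem 1 shows that none does, although it gives no explicit trade-off curve.

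*Exact* sign recovery is governed by the least squares certificate (Fuchs 2004; Tropp 2004; Zhao and Yu 2006). For standard Gaussian matrices it requires about $2k\log(n-k)$ rows (Wainwright 2009). Chen et al. (2026) give lower bounds for Gaussian matrices under adaptively chosen noise. Failure of the certificate, however, only yields one error. For a general matrix, a few additional active columns might repair many violated inequalities at once, and our proof has to exclude this without any bound on conditioning.

Section 2 shows that a sublinear number of errors implies a maximum principle up to perturbations of small rank. Section 3 derives two closure properties of this principle. Section 4 shows that it forces nearly full rank, which proves Theorem 1. Section 5 treats sharpness and the ties with extrapolation.

## 2 From sign vectors to a maximum principle

Put $G=BA$ and $g=Bw$, and let $G_j$ be the $j$th column of $G$. We only use that $\operatorname{rank}G\le m$. Call $\sigma\in\{0,\pm1\}^n$, with support $S$, *certified outside $F$* if there is a vector $u$ with

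$$u\in\operatorname{span}\{g,\ G_j:j\in S\cup F\},\qquad\|u\|_\infty\le1,\qquad u_i=\sigma_i\quad(i\in S\setminus F).\tag{5}$$

**Lemma 1** *If $z$ solves (4) and $F$ contains every index at which $\operatorname{sgn}z$ and $\operatorname{sgn}x^0$ differ, then $\operatorname{sgn}x^0$ is certified outside $F$.*

*Proof* Take $u=\gamma^{-1}(G(x^0-z)+g)\in\partial\|z\|_1$. The vector $x^0-z$ is supported on $S\cup F$. □

We shall argue along sequences of possibly random $N\times N$ matrices, with $N\to\infty$. Write $\|\cdot\|$ for the Euclidean and spectral norms, and define

$$\nu(Z)=\min_{Z'}\{\|Z-Z'\|+\operatorname{rank}(Z')/N\}.$$

This is a matrix version of the metric of convergence in measure (Fack and Kosaki 1986). It is subadditive, it is at most 1, and it does not increase under multiplication by a matrix of norm at most 1. If $Z$ has norm at most $r$ on a subspace of codimension $d$, then $\nu(Z)\le r+d/N$. Conversely, $Z$ has norm at most $\nu(Z)$ on a subspace of codimension at most $\nu(Z)N$.

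We write $Z\approx Z'$ if $\nu(Z-Z')\to0$ in probability. A sequence $Y$ is *tame* if $\|Y\|_F^2\le KN$ always, for a constant $K$. A *contraction* is a matrix whose rows have 1-norm at most 1. Contractions and orthogonal projectors are tame, and products of contractions are contractions.

**Lemma 2**

*(a) For every $Z$, $\nu(Z)\le2(\|Z\|_F^2/N)^{1/3}$.*

*(b) If $Z\approx0$ and $Y$ is tame, then $YZ\approx0$ and $ZY\approx0$.*

*(c) If $Z\approx0$ is tame and $\|Y\|$ is uniformly bounded, then $\mathbb E|\operatorname{tr}(YZ)|=o(N)$.*

*Proof* At most $\|Z\|_F^2/r^2$ singular values of $Z$ exceed $r$. Taking $r^3=\|Z\|_F^2/N$ gives (a).

For (b) and (c), let $\nu=\nu(Z)$, which we may assume positive. The matrix $Y$ in (b) is the sum of a matrix of rank at most $K\nu N$ and one of norm at most $\nu^{-1/2}$. Hence $\nu(YZ)$ and $\nu(ZY)$ are at most $(K+1)\nu+\sqrt\nu$. In (c), at most $\nu N$ singular values of $Z$ exceed $\nu$, so the sum of all singular values is at most $(\sqrt{K\nu}+\nu)N$. □

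Below, $s$ is uniformly distributed on $\{\pm1\}^N$. The next lemma is a qualitative relative of the description of Rademacher sums by Montgomery-Smith (1990).

**Lemma 3** *For every $\zeta\in(0,1)$ there is $\eta>0$, independent of $N$, such that $\mathbb E(|y^Ts|-1)_+^2\ge\eta$ whenever $y$ has Euclidean distance at least $\zeta$ from the unit ball of the 1-norm.*

*Proof* Let $\beta$ be the probability that a standard normal variable exceeds $4/\zeta$, and let $r=\lceil8/(\beta\zeta)\rceil$. Write $y=y'+y''$, where $y'$ keeps the $r$ entries of largest modulus.

If $\|y'\|_1\ge1+\zeta/2$, then $y^Ts\ge1+\zeta/2$ with probability at least $2^{-r-1}$.

Otherwise $y'$ is within $\zeta/2$ of the unit ball, so $\|y''\|\ge\zeta/2$, while $\|y''\|_\infty\le2/r$. By the Berry–Esseen theorem, the distribution function of $(y'')^Ts/\|y''\|$ differs from the standard normal one by at most $\|y''\|_\infty/\|y''\|\le\beta/2$. Thus $(y'')^Ts>2$ with probability at least $\beta/2$. By independence and symmetry, $y^Ts>2$ with probability at least $\beta/4$. □

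We also use Talagrand's inequality (Ledoux 2001, Corollary 4.10). If $\varphi$ is convex and $R$-Lipschitz, then $\varphi(s)$ differs from its median by at least $Rt$ with probability at most $4e^{-t^2/16}$. Consequently, for such a function with $\varphi\ge0$,

$$\mathbb P(\varphi(s)\le a)\ge e^{-\lambda}\quad\Longrightarrow\quad(\mathbb E\varphi(s)^2)^{1/2}\le a+14R\sqrt{\lambda+1}.\tag{6}$$

**Lemma 4** *Let $M$ be a deterministic sequence of matrices, and let $\mathcal K$ be a sequence of subspaces of dimension $o(N)$. Suppose that $Ms\in[-1,1]^N+\mathcal K$ with probability $e^{-o(N)}$. Then $M\approx C$ for a sequence of contractions $C$.*

*Proof* Let $\mathcal S$ be the set of these sign vectors. Choose $\alpha\to0$ with $\alpha\ge1/N$, $\dim\mathcal K\le\alpha N$ and $\mathbb P(\mathcal S)\ge e^{-\alpha N}$.

We first remove the large singular values. Let $Q$ be the orthogonal projector onto $\mathcal K^\perp$. Obtain $M_0$ from $QM$ by capping its singular values at $R_0=\alpha^{-1/4}$. On $\mathcal S$ we have $\|M_0s\|\le\|QMs\|\le\sqrt N$, so (6) gives $\|M_0\|_F\le2\sqrt N$ for large $N$.

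Let $N_j$ count the singular values of $QM$ above $2^j$, and put $j_0=\lfloor\log_2R_0\rfloor$. Then

$$\sum_{j=1}^{j_0}4^jN_j\le\tfrac43\|M_0\|_F^2\le6N.$$

Since $j_0\to\infty$, some $R=2^j\le R_0$ satisfies $R^2N_j=o(N)$. Enlarge $\mathcal K$ to $\mathcal K'$ by the corresponding $N_j$ left singular vectors. Let $Q'$ project orthogonally onto $(\mathcal K')^\perp$, and put $Y=Q'M$. Then

$$Y\approx M,\qquad\|Y\|\le R,\qquad R^2\dim\mathcal K'=o(N).$$

Next we remove the dependence on $\mathcal K'$. For $s\in\mathcal S$ there is $v\in[-1,1]^N$ with $Ys=v-(I-Q')v$. The vector $(I-Q')v$ lies in the ball of radius $\sqrt N$ in $\mathcal K'$. This ball has a $\theta\sqrt N$-net with at most $(3/\theta)^{\dim\mathcal K'}$ points. Let $\theta\to0$ so slowly that

$$\lambda=\alpha N+\dim\mathcal K'\,\log(3/\theta)$$

satisfies $R^2(\lambda+1)=o(N)$. For some point $a$ of the net, the convex $R$-Lipschitz function $\varphi(s)=\operatorname{dist}(Ys+a,[-1,1]^N)$ is at most $\theta\sqrt N$ with probability at least $e^{-\lambda}$. By (6), $\mathbb E\varphi(s)^2=o(N)$.

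The cube is convex and symmetric, so $\operatorname{dist}(Ys,[-1,1]^N)\le(\varphi(s)+\varphi(-s))/2$. The rows $y_i$ of $Y$ therefore satisfy

$$\sum_i\mathbb E(|y_i^Ts|-1)_+^2=o(N).$$

Form $C$ by projecting each $y_i$ onto the unit ball of the 1-norm. For fixed $\zeta$, Lemma 3 shows that only $o(N)$ rows move by $\zeta$ or more. Hence $\nu(Y-C)\le2\zeta^{2/3}+o(1)$ by Lemma 2(a). Since $\zeta$ is arbitrary, $Y\approx C$. □

Now consider a deterministic sequence of $N\times N$ matrices $G$. For $S\subseteq\{1,\dots,N\}$, let $V_S$ be the span of the columns indexed by $S$. Let $\Pi_S$ be the orthogonal projector onto $V_S$, and let $P_S$ be the coordinate projector onto $S$. Define the *defect*

$$\Delta(S)=\frac{|S|-\dim V_S}{N}+\min\{\nu((I-C)\Pi_S):C\text{ is a contraction},\ C=CP_S\}.$$

If $\Delta(S)=0$, then the columns in $S$ are independent and every vector in their span attains its largest modulus on $S$. Kernels with a maximum principle of this kind are classical in potential theory; see Dellacherie et al. (2014). Adding or deleting one element changes $\Delta(S)$ by at most $3/N$, since $P_S$ and $\Pi_S$ change by matrices of rank at most one.

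A *random set of rate $t$* contains each index independently with probability $1-e^{-t}$. Rates add under independent unions. We call $t$ *admissible* for the sequence $G$ if $\mathbb E\Delta(S)\to0$ for random sets of rate $t$.

**Proposition 1** *If Theorem 1 fails for $\kappa$, then some sequence of $N\times N$ matrices of rank at most $(1-\kappa)N$ has an admissible rate $t\in(0,\infty)$.*

*Proof* Take counterexamples with $m\to\infty$ and $c\to0$. Put $N=\min\{n,2m\}$ and $f=\lfloor cm/\log(en/m)\rfloor$. Then

$$f=o(N),\qquad\log\binom nf\le cm\,(2+\log(1/c))=o(N).\tag{7}$$

By Lemma 1, with probability at least $e^{-cm}$ the vector $\sigma$ is certified outside some set of size $f$.

We may draw its support by first choosing a uniform set $\mathcal I$ of $N$ indices and then a uniform $k$-subset of $\mathcal I$. Fix an $\mathcal I$ for which the conditional probability is still at least $e^{-cm}$. From now on, $V_S$ and $\Delta$ refer to the principal submatrix of $G$ on $\mathcal I$. Its rank is at most $m\le(1-\kappa)N$.

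Let $\mathcal G$ consist of the $k$-sets $S\subseteq\mathcal I$ for which a fraction at least $e^{-cm}/2$ of the sign vectors on $S$ is certified in this way. It contains a fraction at least $e^{-cm}/2$ of all $k$-subsets of $\mathcal I$. We claim that $\max_{S\in\mathcal G}\Delta(S)\to0$.

Let $S$ attain the maximum. By (7), a single set $F$ of size $f$ works for a fraction $e^{-o(N)}$ of the sign vectors on $S$. Let $V$ be the space in (5), restricted to the coordinates in $\mathcal I$. Then $V_S\subseteq V$ and $\dim V\le\dim V_S+f+1$.

Choose a maximal set $T\subseteq S\setminus F$ of coordinates that are linearly independent on $V$. For $u\in V$, the values $u_T$ determine $u_{S\setminus F}$. Hence the certificates have at least $2^{k-f}e^{-o(N)}$ different restrictions to $T$, all in $\{\pm1\}^T$. It follows that $|T|\ge k-o(N)$. Therefore $\dim V_S\ge k-o(N)$, and $\mathcal K=\{u\in V:u_T=0\}$ has dimension $o(N)$.

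Choose $M=MP_T$ with range in $V$ and $P_TM=P_T$. Then $u-Mu\in\mathcal K$ for all $u\in V$. Applying this to the certificates shows that $M$ satisfies the hypothesis of Lemma 4. So $M\approx CP_T$ for a contraction $C$. Since $(I-M)\Pi_S$ has range in $\mathcal K$, we obtain $(I-CP_T)\Pi_S\approx0$. This proves the claim.

Finally, let $S$ contain each index independently with probability $k/N$. It has size $k$ with probability at least $1/(N+1)$, so it belongs to $\mathcal G$ with probability $e^{-o(N)}$. The bounded differences inequality (McDiarmid 1989) gives

$$\mathbb P(\Delta(S)\le\mathbb E\Delta(S)-x)\le e^{-2x^2N/9}\qquad(x>0).$$

Thus $\mathbb E\Delta(S)\to0$. Pass to a subsequence on which $k/N\to p\in[\kappa/2,1-\kappa]$. Replacing $k/N$ by $p$ changes $\mathbb E\Delta(S)$ by at most $3|k/N-p|$. Hence $t=-\log(1-p)$ is admissible. □

## 3 Thinning and patching

For each set $S$, fix a contraction $C_S$ attaining the minimum in $\Delta(S)$. Replacing its rows in $S$ by the corresponding rows of the identity only deletes rows of $(I-C_S)\Pi_S$. We may therefore assume

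$$C_S=C_SP_S,\qquad P_SC_S=P_S.\tag{8}$$

Thus $C_S$ extends values given on $S$ to all coordinates. The extension lies approximately in $V_S$.

**Lemma 5** *If $\Delta(S)\to0$ in probability, then $C_S\Pi_S\approx\Pi_S$ and $\Pi_SC_S\approx C_S$.*

*Proof* The first relation follows from the definition. For the second, omit the subscripts on $C$ and $\Pi$, and let $\Delta(S)<\eta\le1/2$.

There is a subspace $V'\subseteq V_S$ of dimension at least $|S|-2\eta N$ on which $\|u-Cu\|\le\eta\|u\|$. There $\|u\|\le2\|Cu\|$, so $P_S$ is injective on $V'$. Hence $P_SV'+\ker P_S$ has codimension at most $2\eta N$. For $x$ in this space, $Cx=Cu$ for some $u\in V'$, and

$$\|(I-\Pi)Cx\|\le\|Cu-u\|\le2\eta\|Cx\|.$$

Since $\|C\|_F^2\le N$, we have $\|Cx\|\le\eta^{-1/2}\|x\|$ on a subspace of codimension at most $\eta N$. Therefore $\nu((I-\Pi)C)\le2\sqrt\eta+3\eta$. □

The maximum principle need not pass from a set to its subsets. For random sets, exchangeability provides a substitute.

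**Proposition 2** *If $t$ is admissible, then so is every $t'\in[t/2,t]$.*

*Proof* Fix an integer $q\ge1$. Take independent random sets $R$ of rate $2t'-t$ and $D_0,\dots,D_q$ of rate $t-t'$. Then $S=R\cup D_0$ has rate $t'$, and $S_{ab}=R\cup D_a\cup D_b$ has rate $t$ for $a\ne b$. The first term of $\Delta(S)$ is at most that of $\Delta(S_{01})$, so it suffices to bound the second.

Let $\mu_{ab}(i)$ be the 1-norm of the part of row $i$ of $C_{S_{ab}}$ that lies outside $R\cup D_a$. The quantities $\mu_{ab}(i)$ and $\mu_{ba}(i)$ involve disjoint parts of the same row, so their sum is at most 1. For each $i$, at most one index $a$ can therefore satisfy $\mu_{ab}(i)>1/2$ for all $b\ne a$. Let $T$ be the set of $i$ for which $a=0$ does so. By symmetry,

$$\mathbb E|T|\le N/(q+1).$$

Let $O$ be the complement of $S\cup T$. Build a contraction $C$ row by row. For $i\notin O$, use row $i$ of the identity. For $i\in O$, use row $i$ of some $C_{S_{0b}}$ with $\mu_{0b}(i)\le1/2$.

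Since $V_S\subseteq V_{S_{0b}}$, we have $(I-C_{S_{0b}})\Pi_S\approx0$ for each of the $q$ values of $b$. Hence $(I-C)\Pi_S\approx0$, and then $(I-C^q)\Pi_S\approx0$ by Lemma 2(b). It follows that

$$(I-C^qP_S)\Pi_S\approx C^qP_{T\setminus S}\Pi_S+C^qP_O\Pi_S.$$

The first term on the right has rank at most $|T|$. For the second, note that $CP_O=P_OCP_O$ has rows of 1-norm at most $1/2$. So $C^qP_O=(CP_O)^q$ has rows of 1-norm at most $2^{-q}$. Lemma 2(a) now gives

$$\limsup_{N\to\infty}\mathbb E\Delta(S)\le\frac1{q+1}+2\cdot4^{-q/3}.$$

Let $q\to\infty$. □

The next result is the central step. Columns taken from different extension matrices still form an approximate contraction, provided their indices lie in a set common to all the supports.

**Proposition 3** *Let $t$ be admissible and let $q$ be fixed. Take independent random sets $U$ of rate $t/2$ and $D_1,\dots,D_q$ of rate $t/(2q)$. Let $U_1,\dots,U_q$ be any, possibly random, partition of $U$. Then there is a random contraction $\widehat W$ such that*

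$$W:=\sum_{a=1}^qC_{U\cup D_a}P_{U_a}\approx\widehat W.$$

*Proof* For $J\subseteq\{1,\dots,q\}$, let $W_J$ be the sum over $a\in J$, and put $S_J=U\cup\bigcup_{a\in J}D_a$. Each $W_J$ is tame, and each $S_J$ has an admissible rate by Proposition 2. We construct contractions $\widehat W_J\approx W_J$ by induction on $|J|$, starting with $\widehat W_\emptyset=0$.

For $a\in J$ we have $V_{U\cup D_a}\subseteq V_{S_J}$. Lemmas 5 and 2(b) give

$$W_J\approx\Pi_{S_J}W_J\approx C_{S_J}\Pi_{S_J}W_J\approx C_{S_J}W_J=C_{S_J}P_{S_J}W_J.\tag{9}$$

Partition $S_J\setminus U$ into sets $R_a\subseteq D_a$, $a\in J$. By (8), the summand $C_{U\cup D_a}P_{U_a}$ vanishes on the rows in $R_a$ and agrees with $P_{U_a}$ on the rows in $U$. Therefore

$$P_{S_J}W_J=\sum_{a\in J}P_{U_a}+\sum_{a\in J}P_{R_a}W_{J\setminus\{a\}}
\approx\sum_{a\in J}P_{U_a}+\sum_{a\in J}P_{R_a}\widehat W_{J\setminus\{a\}}.$$

The last matrix is a contraction, because its summands are contractions occupying disjoint sets of rows. Multiplying it by $C_{S_J}$ defines $\widehat W_J$, and (9) completes the induction. □

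**Remark 1** If the entries of $C_S$ were first-hitting probabilities of a Markov chain, Proposition 3 would say that the events "the first visit to $U\cup D_a$ is in $U_a$" are disjoint. The proof needs neither a chain nor symmetry of $G$.

## 4 The maximum principle and rank

**Theorem 2** *If a sequence of real $N\times N$ matrices $G$ has an admissible rate $t\in(0,\infty)$, then $\operatorname{rank}G=N-o(N)$.*

*Proof* Suppose instead that $\operatorname{rank}G\le(1-\kappa)N$ along a subsequence, for some $\kappa>0$. Let $H$ be the orthogonal projector onto the orthogonal complement of the range of $G$. Then $\operatorname{tr}H\ge\kappa N$ and $H\Pi_S=0$ for all $S$. We construct a matrix $X$ for which $\operatorname{tr}(HX)$ is both $o(N)$ and of order $N$.

Choose the constants

$$p=1-e^{-t/2},\qquad\tau=\frac{\kappa p}4,\qquad\Gamma=p^{-1-\tau^{-2}},\qquad\tau'=\frac\kappa{4\Gamma},\qquad q=\lceil(\tau')^{-2}\rceil,$$

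and define the deterministic sets

$$T_l=\{l\}\cup\{i:|H_{il}|\ge\tau\},\qquad L_i=\{l\ne i:\tau'\le|H_{il}|<\tau\}.$$

The rows and columns of $H$ have Euclidean norm at most 1. Hence $|T_l|\le1+\tau^{-2}$ and $|L_i|\le q$, and each $l$ belongs to at most $q$ of the sets $L_i$.

Take $U,D_1,\dots,D_q$ as in Proposition 3, put $S=U\cup D_1$, and define

$$X_{il}=\mathbb E[(C_S)_{il}\mid T_l\subseteq S].$$

Equivalently, $X=\mathbb E[C_S\Lambda]$, where $\Lambda$ is diagonal with $\Lambda_{ll}=\mathbf 1\{T_l\subseteq S\}/\mathbb P(T_l\subseteq S)\le\Gamma$. Since $C_S$ is a contraction satisfying (8),

$$X_{ll}=1,\qquad X_{il}=0\quad(i\in T_l\setminus\{l\}),\qquad\sum_l|X_{il}|\le\Gamma.\tag{10}$$

By Lemma 5, the tame matrix $HC_S$ satisfies $HC_S\approx H\Pi_SC_S=0$. Lemma 2(c) therefore gives

$$\operatorname{tr}(HX)=\mathbb E\operatorname{tr}(\Lambda HC_S)=o(N).\tag{11}$$

We next show that, on the sets $L_i$, the bound $\Gamma$ in (10) improves on average to $1/p$:

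$$\sum_i\sum_{l\in L_i}|X_{il}|\le N/p+o(N).\tag{12}$$

Give every index an independent uniform label in $\{1,\dots,q\}$. Let $U_a$ consist of the elements of $U$ with label $a$, and let $W$ and $\widehat W$ be given by Proposition 3.

For each $i$, list $L_i=\{l_1,\dots,l_r\}$ with $r\le q$. Let $\Omega_i$ be the event that, for every $a\le r$, the index $l_a$ has label $a$ and $T_{l_a}\subseteq D_a$. This event is independent of $U$, and

$$\mathbb P(\Omega_i)\ge q^{-q}\big(1-e^{-t/(2q)}\big)^{q(1+\tau^{-2})},$$

which is a positive constant.

On $\Omega_i$ we have $W_{il_a}=\mathbf 1\{l_a\in U\}(C_{U\cup D_a})_{il_a}$. Given $\Omega_i$ and $l_a\in U$, the set $U\cup D_a$ contains $T_{l_a}$, and its law outside $T_{l_a}$ is unchanged. It thus has the law of $S$ given $T_{l_a}\subseteq S$. Consequently,

$$\mathbb E[W_{il}\mid\Omega_i]=pX_{il}\qquad(l\in L_i).$$

Define $Y_{il}=\operatorname{sgn}(X_{il})\mathbf 1_{\Omega_i}/\mathbb P(\Omega_i)$ for $l\in L_i$, and $Y_{il}=0$ otherwise. The matrix $Y$ has uniformly bounded entries, with at most $q$ non-zero entries in each row and column. Hence $\|Y\|$ is uniformly bounded. Applying Lemma 2(c) to $W-\widehat W$ gives

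$$p\sum_i\sum_{l\in L_i}|X_{il}|=\mathbb E\operatorname{tr}(Y^TW)=\mathbb E\operatorname{tr}(Y^T\widehat W)+o(N).$$

Since $\widehat W$ is a contraction, $\operatorname{tr}(Y^T\widehat W)\le\sum_i\mathbf 1_{\Omega_i}/\mathbb P(\Omega_i)$. The right-hand side has expectation $N$, which proves (12).

Now expand $\operatorname{tr}(HX)=\sum_{i,l}H_{il}X_{il}$. By (10), the diagonal contributes $\operatorname{tr}H$, and the off-diagonal terms with $|H_{il}|\ge\tau$ vanish. Bound the terms with $l\in L_i$ by (12), and those with $|H_{il}|<\tau'$ by (10). This yields

$$\operatorname{tr}(HX)\ge\kappa N-\tau N/p-\tau'\Gamma N-o(N)=\kappa N/2-o(N),$$

contradicting (11). □

*Proof of Theorem 1* If the theorem failed, Proposition 1 would produce a sequence of matrices contradicting Theorem 2. □

## 5 Sharpness and ties with extrapolation

We first state the consequence for noiseless recovery by the penalized Huber loss.

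**Corollary 1** *For $\kappa\in(0,1/2]$ there is $c>0$ such that the following holds for large $n$. Let $\kappa n\le k\le m\le(1-\kappa)n$, let $A$ have full row rank, and let $b=Ax^0$, where $x^0$ is $k$-sparse with uniformly random support and signs. Outside an event of probability at most $e^{-cn}$, if $x^0$ is the unique solution of (1), then for all sufficiently small $\gamma$ every minimizer of (2) has at least $cn$ outliers outside the support of $x^0$.*

*Proof* The minimizers of (2) approach the solution set of (1) as $\gamma\to0$ (Kızılkale and Pınar 2021, Proposition 2). For small $\gamma$ they therefore make no sign error on the support of $x^0$. All the errors given by Theorem 1 lie outside it. □

Basis Pursuit does recover sparse vectors exactly at small linear sparsity, for example with Gaussian matrices (Foucart and Rauhut 2013). In that regime, Corollary 1 shows that the extrapolation step typically has to cancel linearly many spurious outliers, however the matrix is chosen.

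The following bound shows that linear sparsity is the true boundary. It is a standard restricted isometry estimate, in the spirit of Zhang and Huang (2008) and Foucart et al. (2023), which we include for completeness. Recall that $\delta_{2k}(\tilde A)$ is the largest spectral norm of a principal submatrix of $\tilde A^T\tilde A-I$ of order at most $2k$.

**Proposition 4** *Let $w=0$ and $BA=\theta\tilde A^T\tilde A$, where $\theta>0$ and $\delta=\delta_{2k}(\tilde A)<1/6$. For every $k$-sparse $x^0$ and all sufficiently small $\gamma$, every solution of (4) satisfies $\operatorname{err}(z)\le36\delta^2k$.*

*Proof* Let $S$ be the support of $x^0$. Put $h=\theta(x^0-z)/\gamma$ and $u=\tilde A^T\tilde Ah\in\partial\|z\|_1$. For $i\notin S$ we have $u_ih_i=-|h_i|$, so $h^Tu\ge0$ implies $\|h\|_1\le2\|h_S\|_1$.

Split $h$ into blocks of $k$ entries in order of decreasing modulus, and let $a$ be the norm of the first block. The norms of the blocks sum to at most $a+\|h\|_1/\sqrt k\le3a$. Hence

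$$\|(u-h)_T\|\le3\delta a\qquad(|T|\le k).$$

Taking $T$ to be the first block gives $a\le\sqrt k+3\delta a$, so $a\le2\sqrt k$. In particular, $\|x^0-z\|_\infty\le2\gamma\sqrt k/\theta$, and there are no errors on $S$ for small $\gamma$.

At an error outside $S$, we have $|u_i-h_i|\ge1$. Thus $\min\{\operatorname{err}(z),k\}\le36\delta^2k<k$. □

**Corollary 2** *Let $n\to\infty$, with $m/n$ bounded away from 0 and 1, $1\le k\le m$ and $w=0$. Let $x^0$ be $k$-sparse with uniformly random support and signs. For each of the problems (2) and (3), there are matrices $A$ and tuning constants, which may depend on $x^0$, giving $\operatorname{err}/k\to0$ in probability if and only if $k/n\to0$.*

*Proof* If $k/n$ does not tend to zero, apply Theorem 1 along a subsequence.

Conversely, let $k/n\to0$. By Theorem 9.2 of Foucart and Rauhut (2013), there are $m\times n$ matrices with $\delta_{2k}(\tilde A)^2=O(k\log(en/k)/m)=o(1)$. For (3), take $A=\tilde A$. For (2), put $\bar A=\tilde A/(2\|\tilde A\|)$ and $A=(I-\bar A\bar A^T)^{-1/2}\bar A$. Then $(I+A^TA)^{-1}A^TA=\bar A^T\bar A$. Proposition 4 applies in both cases. □

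**Example 1** The assumption $m\le(1-\kappa)n$ cannot be dropped. For $A=(I_m\ \ 0)$, $w=0$ and small $\gamma$, both (2) and (3) make at most $n-m$ errors.

Theorem 1 does not cover procedures that threshold, extrapolate or reweight the solution afterwards, and its proof uses the randomness of the signs. Two quantitative questions remain open: the best value of $c$, and whether the factor $\log(en/m)$ is needed when $n/m\to\infty$.

## References

Bayati M, Montanari A (2012) The LASSO risk for Gaussian matrices. IEEE Trans Inform Theory 58:1997–2017

Celentano M, Montanari A, Wei Y (2023) The Lasso with general Gaussian designs with applications to hypothesis testing. Ann Statist 51:2194–2220

Chen S, Donoho D, Saunders M (1998) Atomic decomposition by basis pursuit. SIAM J Sci Comput 20:33–61

Chen Z, Li J, Tian K, Zhu Y (2026) Separating oblivious and adaptive models of variable selection. arXiv:2602.16568

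Chernozhukov V, Hansen C, Liao Y (2017) A lava attack on the recovery of sums of dense and sparse signals. Ann Statist 45:39–76

Dellacherie C, Martínez S, San Martín J (2014) Inverse M-matrices and ultrametric matrices. Lecture Notes in Mathematics 2118. Springer, Cham

Fack T, Kosaki H (1986) Generalized s-numbers of τ-measurable operators. Pacific J Math 123:269–300

Foucart S, Rauhut H (2013) A mathematical introduction to compressive sensing. Springer, New York

Foucart S, Tadmor E, Zhong M (2023) On the sparsity of LASSO minimizers in sparse data recovery. Constr Approx 57:901–919

Fuchs JJ (2004) On sparse representations in arbitrary redundant bases. IEEE Trans Inform Theory 50:1341–1344

Jia J, Rohe K (2015) Preconditioning the Lasso for sign consistency. Electron J Stat 9:1150–1172

Kızılkale C, Pınar MÇ (2021) Sparse solutions to an underdetermined system of linear equations via penalized Huber loss. Optim Eng 22:1521–1537

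Ledoux M (2001) The concentration of measure phenomenon. American Mathematical Society, Providence

McDiarmid C (1989) On the method of bounded differences. In: Surveys in combinatorics. Cambridge University Press, pp 148–188

Montgomery-Smith SJ (1990) The distribution of Rademacher sums. Proc Amer Math Soc 109:517–522

Su W, Bogdan M, Candès E (2017) False discoveries occur early on the Lasso path. Ann Statist 45:2133–2150

Tibshirani R (1996) Regression shrinkage and selection via the lasso. J R Stat Soc B 58:267–288

Tropp JA (2004) Greed is good: algorithmic results for sparse approximation. IEEE Trans Inform Theory 50:2231–2242

Wainwright MJ (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ1-constrained quadratic programming (Lasso). IEEE Trans Inform Theory 55:2183–2202

Zhang CH, Huang J (2008) The sparsity and bias of the Lasso selection in high-dimensional linear regression. Ann Statist 36:1567–1594

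Zhao P, Yu B (2006) On model selection consistency of Lasso. J Mach Learn Res 7:2541–2563
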